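\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\but}{\mathcal{B}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Fin}{\mathsf{Fin}}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\Compl}{\mathsf{Compl}}
\newcommand{\ComplBA}{\mathsf{Compl}_{\mathrm{BA}}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\FinRem}{\mathsf{FinRem}}
\newcommand{\row}{\mathit{row}}
\newcommand{\col}{\mathit{col}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\gap}{\mathit{gap}}

\title{The State Complexity of Complementing\\ Transition-Based Emerson-Lei Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the complement of a transition-based Emerson-Lei automaton can be when only the number~$n$ of states and the number~$\sigma\geq2$ of letters are given. As $n$ grows, the worst case is $2^{2^{(1+o(1))(\sigma-1)n^2}}$ states, whether the output is a B\"uchi, an Emerson-Lei, or a deterministic Emerson-Lei automaton. Hence the bound $2^{2^{\bigO(n)}}$, which holds for state-based acceptance and has been quoted for the transition-based model, fails there already over two letters. The upper bound splits the input into $2^{(1+o(1))(\sigma-1)n^2}$ automata with polynomially many states and no Fin atoms, and so also settles the leading exponent in the cost of Fin-removal. For a fixed number of states and Emerson-Lei output, we show that the cost is singly exponential in~$\sigma$ for two states and doubly exponential from three states on.
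\end{abstract}

\section{Introduction}

Inclusion checking, model checking of quantified temporal logics, and decision procedures for monadic logics all rely on complementing $\omega$-automata. The automata used for these tasks often carry their acceptance marks on transitions and allow an \emph{Emerson-Lei} condition~\cite{EL87}, i.e., any Boolean combination of requirements that a colour occurs infinitely often ($\Inf$) or finitely often~($\Fin$). Havlena, Leng\'al, and \v{S}mahl\'ikov\'a~\cite{HLS} studied the complementation of such transition-based Emerson-Lei automata (TELAs). For $n$ states and $k$ colours, they obtained a complement with $\bigO(n^{2^k}(0.76nk)^{n2^k})$ states in general, and a singly exponential one for $\Inf$-TELAs, whose conditions have no $\Fin$ atoms.

The point of departure of~\cite{HLS} is the bound $2^{2^{\bigO(n)}}$ attributed to Safra and Vardi~\cite{SV89}, together with the objection that the constant hidden in its top exponent matters a great deal. The same bound is quoted in~\cite{AHLLM}. We ask what the top exponent really is. With state-based acceptance, a run has at most $2^n$ possible infinity sets, which explains the quoted bound. With transition-based acceptance over $\sigma$ letters, there are up to $2^{\sigma n^2}$ of them, and the construction of~\cite{HLS}, used with one colour per transition, gives the top exponent $\sigma n^2+\bigO(\lg(\sigma n))$. The best lower bound on it that we know of is linear in~$n$~\cite{SV89}. We show that neither is the right value.

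We prove the following worst-case bounds. Throughout, we count states and put no restriction on the size of acceptance conditions.
\begin{enumerate}
\item For $\sigma\geq 2$ and $n\to\infty$, complementing a TELA costs
\[
2^{2^{(1+o(1))(\sigma-1)n^2}}
\]
states, and so does determinizing it (Theorem~\ref{thm:main}). The lower bound holds for arbitrary TELAs as output and uses input conditions of polynomial size. The upper bound is achieved both by a B\"uchi automaton and by a deterministic TELA.
\item In the same regime, translating a TELA into an $\Inf$-TELA, or equivalently into a generalized B\"uchi automaton, costs $2^{(1+o(1))(\sigma-1)n^2}$ states (Theorem~\ref{thm:main}).
\item There is no bound in terms of $n$ alone. With TELAs as output, complementation and determinization cost between $2^{\Omega(\sigma)}$ and $2^{\bigO(\sigma^7)}$ states for $n=2$, and $2^{2^{\Theta(\sigma)}}$ states for every fixed $n\geq3$ (Theorem~\ref{thm:few}).
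\end{enumerate}

The factor $\sigma-1$ has the following origin. Forbidding a transition matters only if the run cannot take a short detour instead, and sets of transitions with few detours must be partly sparse. We show that this loses one letter's worth of transitions. Sets of transitions that admit the same detours can be handled together by one $\Inf$-TELA, to which the singly exponential construction of~\cite{HLS} applies.

\section{Preliminaries}

We write $\lg$ for the binary logarithm, $\Sigma$ for an alphabet with $\sigma\geq2$ letters, and $w=w_0w_1\ldots$ for an infinite word. For binary relations $R,R'$ on a set~$Q$, we let $RR'$ be their composition (first $R$, then $R'$), and we put $pR=\{q\mid(p,q)\in R\}$ and $Rq=\{p\mid(p,q)\in R\}$.

\subsection{Emerson-Lei Automata}

We use the model of~\cite{HLS}. A \emph{TELA} $\aut=(Q,\delta,I,\Gamma,\mathsf p,\Acc)$ consists of a finite set of states~$Q$, transitions $\delta\subseteq Q\times\Sigma\times Q$, initial states $I\subseteq Q$, a finite set of colours~$\Gamma$, a colouring $\mathsf p\colon\delta\to2^\Gamma$, and a positive Boolean formula $\Acc$ over the atoms $\Inf(c)$ and $\Fin(c)$ for $c\in\Gamma$. A set $X\subseteq\delta$ is \emph{accepting} if $\Acc$ holds when $\Inf(c)$ is read as ``some transition of $X$ has colour~$c$'' and $\Fin(c)$ as its negation.

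For $X\subseteq Q\times\Sigma\times Q$, an \emph{$X$-path} is a finite or infinite sequence of consecutive transitions from~$X$. For a finite word~$u$, the relation $X_u$ contains $(p,q)$ iff some $X$-path over $u$ leads from $p$ to~$q$. The \emph{infinity set} of an infinite path consists of the transitions that it takes infinitely often. A \emph{run} is an infinite $\delta$-path starting in~$I$, and $\lang(\aut)$ is the set of words that have a run with an accepting infinity set. With one colour per transition, any family of sets of transitions can be made the family of accepting sets.

A TELA is \emph{deterministic} if it has one initial state and exactly one transition for each state and letter. Such an automaton is complemented by dualizing~$\Acc$. An \emph{$\Inf$-TELA} has no $\Fin$ atom, a \emph{generalized B\"uchi automaton} (GBA) has a conjunction of $\Inf$ atoms, and a \emph{B\"uchi automaton} (BA) has a single $\Inf$ atom. An $\Inf$-TELA with $k$ colours becomes a GBA with the same states and at most $2^k$ colours if we put $\Acc$ into conjunctive normal form and use one colour per clause~\cite{JJBK}.

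We rely on two known constructions.

\begin{proposition}\label{prop:known}
Let $\but$ be an $\Inf$-TELA with $N\geq2$ states and $k$ colours. There are a BA for the complement of $\lang(\but)$ and a deterministic TELA for $\lang(\but)$, each with $2^{\bigO(N(k+\lg N))}$ states.
\end{proposition}

The first part is the bound $\bigO(N(2^k\cdot0.76N)^N)$ of~\cite[Section~3.2]{HLS}. The second follows from the translation of a GBA with $N$ states and $\kappa$ colours into a deterministic Rabin automaton with $2^{\bigO(N\lg(N\kappa))}$ states~\cite{SV12}.

\subsection{Complexity Measures}

Let $\Compl(n,\sigma)$ be the least $N$ such that every TELA with at most $n$ states over $\sigma$ letters has a complement TELA with at most $N$ states. We define $\ComplBA(n,\sigma)$, $\Det(n,\sigma)$, and $\FinRem(n,\sigma)$ in the same way, asking for a complement BA, an equivalent deterministic TELA, and an equivalent $\Inf$-TELA, respectively. Clearly, $\Compl\leq\ComplBA$ and $\Compl\leq\Det$.

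\section{Lower Bounds}\label{sec:lower}

Our witnesses test repeatedly whether two sets intersect. We first show that this is expensive to complement for any acceptance condition. We then implement the test over a large alphabet, and finally over an arbitrary one.

\subsection{Repeated Intersection Tests}

Let $U$ be a finite set. A language $L$ \emph{tests intersection over~$U$} if there are finite words $x_S$ and nonempty finite words $y_S$, for $S\subseteq U$, such that for all sequences of sets $S_i,S_i'\subseteq U$,
\[
x_{S_0}y_{S'_0}\,x_{S_1}y_{S'_1}\ldots\in L
\quad\text{iff}\quad
S_i\cap S'_i\neq\emptyset\text{ for infinitely many }i.
\]
We call each factor $x_{S_i}y_{S'_i}$ a \emph{round}. The next lemma combines the usual fooling set for disjointness~\cite{KN} with pumping that preserves the infinity set, as in~\cite{Yan}.

\begin{lemma}\label{lem:fool}
If $L$ tests intersection over $U$, then every TELA for the complement of $L$ has at least $2^{|U|}$ states.
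\end{lemma}

\begin{proof}
The word $\big(\prod_{S\subseteq U}x_Sy_{U\setminus S}\big)^\omega$ is not in~$L$, so the complement has an accepting run $\rho$ on it. For each $S$, choose a state $q_S$ that $\rho$ visits infinitely often at an \emph{$S$-midpoint}, i.e., between $x_S$ and $y_{U\setminus S}$. Suppose that $q_S=q_{S'}=q$ for distinct sets, say with $S'\not\subseteq S$. There is a segment of $\rho$ that leads from $q$ at an $S$-midpoint to $q$ at a later $S'$-midpoint and whose set of transitions is exactly the infinity set of~$\rho$. Following $\rho$ up to this segment and repeating the segment forever gives an accepting run. Its word is a sequence of rounds, infinitely many of which are $x_{S'}y_{U\setminus S}$. This word is in~$L$, a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:two-lower}
$\Compl(2,\sigma)\geq2^{\lfloor(\sigma-1)/2\rfloor}$.
\end{lemma}

\begin{proof}
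Let $|U|=\lfloor(\sigma-1)/2\rfloor$. We use the states $s$ (initial) and $r$, and the letters $\#$ and $f_e,g_e$ for $e\in U$. The letter $\#$ has only a loop on~$s$, while $f_e$ and $g_e$ loop on both states. Loops have no colour. We add the transitions $(s,f_e,r)$ and $(r,g_e,s)$, both with colour~$e$, and accept iff exactly one colour occurs infinitely often.

Let $x_S=\prod_{e\in S}f_e$ and $y_S=(\prod_{e\in S}g_e)\#$. In a round $x_Sy_{S'}$, a run either stays in~$s$, or leaves it with any one colour from $S$ and returns with any one colour from~$S'$. Hence the language tests intersection over~$U$, and Lemma~\ref{lem:fool} applies. \qed
\end{proof}

\subsection{A Witness with Three States}

A third state lets us spell the elements of $U$ as sets of letters. Let $T$ be a set of size $k\geq1$, let $h=\lceil k/2\rceil$, and let $U$ be the family of $h$-element subsets of~$T$. Note that $|U|\geq2^k/(k+1)$.

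The TELA $\aut_T$ has the states $s$ (initial), $r$, and $z$, the alphabet $T\cup\{c_1,\ldots,c_5\}$, and the colours~$T$. Its transitions are as follows:
\begin{itemize}
\item each $t\in T$ loops on all three states, and the loop on $z$ has colour~$t$;
\item $c_1,\ldots,c_4$ loop on $s$ and on $r$, and $c_5$ loops on~$s$;
\item the remaining transitions are $(s,c_1,z)$, $(z,c_2,r)$, $(r,c_3,z)$, and $(z,c_4,s)$.
\end{itemize}
No other transition is coloured. The condition says that exactly $h$ colours occur infinitely often. It is the conjunction of a threshold over the $\Inf$ atoms and a threshold over the $\Fin$ atoms, so it has a formula of size polynomial in~$k$~\cite{Val}.

\begin{lemma}\label{lem:three}
$\lang(\aut_T)$ tests intersection over $U$.
\end{lemma}

\begin{proof}
For $Y\in U$, let $\tau_Y$ list the elements of~$Y$. For $S\subseteq U$, put
\[
x_S=\prod_{Y\in S}c_1\tau_Yc_2,\qquad y_S=\Big(\prod_{Y\in S}c_3\tau_Yc_4\Big)c_5 .
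\]
Every run is in $s$ between rounds. In a round $x_Sy_{S'}$, it may stay in $s$ and see no colour. Otherwise it chooses any pair $(Y,Y')\in S\times S'$, moves to $r$ over $c_1\tau_Yc_2$, returns over $c_3\tau_{Y'}c_4$, and sees exactly the colours $Y\cup Y'$. A union of members of $U$ has size $h$ iff it involves exactly one member. So the run is accepting iff exactly one pair is chosen infinitely often and this pair has the form $(Y,Y)$. As $U$ is finite, such a run exists iff $S_i\cap S_i'\neq\emptyset$ for infinitely many~$i$. \qed
\end{proof}

\subsection{A Witness over an Arbitrary Alphabet}

We now replace the $k$ coloured loops by $k$ transitions between about $\sqrt{k/(\sigma-1)}$ states. One letter serves to address these states, an idea also used for counting the languages of finite automata in~\cite{DKS}.

\begin{theorem}\label{thm:lower}
Let $\sigma\geq2$, $n\geq27$, and $k=(\sigma-1)(n-26)^2$. Then
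\[
\Compl(n,\sigma)\geq2^{\binom{k}{\lceil k/2\rceil}}
\qquad\text{and}\qquad
\FinRem(n,\sigma)\geq\tbinom{k}{\lceil k/2\rceil}.
\]
\end{theorem}

\begin{proof}
Fix distinct letters $a,b\in\Sigma$, let $m=n-26$, and let
\[
T=\{1,\ldots,m\}\times(\Sigma\setminus\{a\})\times\{1,\ldots,m\}.
\]
Encode the letters of $\aut_T$ by the morphism $\eta$ with
\[
\eta(c_\ell)=b\,a^\ell\,b,\qquad
\eta(i,x,j)=bb\;a^{i-1}\;x\;a^{m+1-j}\;b\;a^{m+1}.
\]
Let $H=\{s,r,z\}$. The TELA $\aut'$ has the $m+26$ states
\[
H\;\cup\;\{p_\ell\mid p\in H,\ 0\leq\ell\leq5\}\;\cup\;\{s',s'',r',r''\}\;\cup\;\{1,\ldots,m+1\}
\]
and the following transitions:
\begin{itemize}
\item $(p,a,p)$, $(p,b,p_0)$, and $(p_{\ell-1},a,p_\ell)$ for $p\in H$ and $1\leq\ell\leq5$;
\item $(p_\ell,b,q)$ for each transition $(p,c_\ell,q)$ of $\aut_T$;
\item $(p_0,b,p')$, $(p',a,p')$, $(p',x,p'')$, $(p'',a,p'')$, and $(p'',b,p)$ for $p\in\{s,r\}$ and all letters $x\neq a$;
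\item $(z_0,b,1)$, $(m+1,b,z)$, and $(i,a,i+1)$ for $1\leq i\leq m$;
\item every $t\in T$, with colour $t$.
\end{itemize}
Only the last group is coloured. The initial state and the condition are those of~$\aut_T$.

The paths from $p\in H$ over $\eta(c_\ell)$ correspond to the $c_\ell$-transitions of $\aut_T$ from~$p$. For $t=(i,x,j)$, there is exactly one path from $p\in\{s,r\}$ over $\eta(t)$; it is uncoloured and returns to~$p$. A path from $z$ over $\eta(t)$ reaches $i$ after $bba^{i-1}$ and then takes a transition $(i,x,j')$. If $j'>j$, it cannot read $a^{m+1-j}$. If $j'<j$, it is still in $\{1,\ldots,m\}$ after $a^{m+1-j}b$, and it cannot read $a^{m+1}$. If $j'=j$, it returns to $z$ having seen only the colour~$t$. Therefore $\aut'$ accepts $\eta(w)$ iff $\aut_T$ accepts~$w$, for any common initial state from~$H$. The first bound now follows from Lemmas~\ref{lem:fool} and~\ref{lem:three}.

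For the second bound, make $z$ the initial state of $\aut'$, and let $\but$ be an equivalent $\Inf$-TELA. For $w\in T^\omega$, the word $\eta(w)$ is accepted iff exactly $h$ letters occur infinitely often in~$w$. For $Y\in U$, an accepting run of $\but$ on $\eta(\tau_Y)^\omega$ yields a state $q_Y$ reachable over a power of $\eta(\tau_Y)$, and a cycle on $q_Y$ over a positive power of $\eta(\tau_Y)$ whose transitions form an accepting set. If $q_Y=q_{Y'}$, then alternating the two cycles is accepting, because $\but$ has no $\Fin$ atom. This forces $|Y\cup Y'|=h$, i.e., $Y=Y'$. \qed
\end{proof}

Already for $\sigma=2$, the complement needs $2^{2^{n^2-\bigO(n)}}$ states. In particular, the bound $2^{2^{\bigO(n)}}$ does not carry over to transition-based acceptance.

\section{Decomposition into $\Inf$-TELAs}\label{sec:decomp}

The standard way to remove $\Fin$ atoms uses one copy of the automaton for each disjunct of the condition in disjunctive normal form~\cite{JJBK}, which may mean one copy for each accepting set of transitions. In this section, we let many accepting sets share a copy.

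The \emph{summary} of a finite path from $p$ to $q$ over $u$ is the triple $(p,u,q)$. A \emph{shortcut} is any triple in $Q\times\Sigma^+\times Q$ whose word has length at most three. A set $J$ of shortcuts \emph{represents} $X\subseteq Q\times\Sigma\times Q$ if
\begin{enumerate}
\item[(R1)] every member of $J$ is the summary of an $X$-path, and
\item[(R2)] every infinite $X$-path has a suffix that is a concatenation of finite paths with summaries in~$J$.
\end{enumerate}
A \emph{cover} for $(n,\sigma)$ is a family $\cJ$ of sets of shortcuts, over a fixed $n$-element set~$Q$, such that every $X\subseteq Q\times\Sigma\times Q$ is represented by a member of~$\cJ$. Each $X$ represents itself, which gives the \emph{trivial cover} of size $2^{\sigma n^2}$.

\begin{example}
Suppose that $X_{ab}=Q\times Q$ for all letters $a,b$. Then $X$ is represented by $Q\times\Sigma^2\times Q$. For fixed $\sigma$ and large $n$, this one set of shortcuts represents almost all sets~$X$.
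\end{example}

\begin{lemma}\label{lem:decomp}
Let $\cJ$ be a cover for $(n,\sigma)$. The language of a TELA with $n$ states over $\sigma$ letters is the union of the languages of at most $|\cJ|$ $\Inf$-TELAs, each with $\bigO(\sigma^3n^2)$ states and colours.
\end{lemma}

\begin{proof}
Let $\aut=(Q,\delta,I,\Gamma,\mathsf p,\Acc)$. For $J\in\cJ$, let $\cF_J$ be the family of nonempty accepting sets $X\subseteq\delta$ represented by~$J$. For each $J$ with $\cF_J\neq\emptyset$, we build an $\Inf$-TELA~$\but_J$.

It contains an uncoloured copy of $\aut$ with the initial states~$I$, a new state $\hat q$ for each $q\in Q$, and a transition $(p,a,\hat q)$ for each $(p,a,q)\in\delta$. For each $y=(p,u,q)\in J$, it also contains a path over $u$ from $\hat p$ to $\hat q$ with $|u|-1$ fresh inner states, whose first transition has the colour~$y$. Let $J(X,t)$ be the set of those $y\in J$ that are the summary of an $X$-path containing the transition~$t$. The condition of $\but_J$ is
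\[
\bigvee_{X\in\cF_J}\ \bigwedge_{t\in X}\ \bigvee_{y\in J(X,t)}\Inf(y).
\]
There are $|J|\leq2\sigma^3n^2$ colours and at most $2n+2|J|$ states.

Consider an accepting run of $\aut$ with the infinity set~$X$, and let $J\in\cJ$ represent~$X$. By (R2), the run can be cut, from some positive position on, into $X$-paths with summaries in~$J$. This gives a run of $\but_J$ on the same word. Every $t\in X$ lies in infinitely many pieces, and infinitely many of those have the same summary, which belongs to $J(X,t)$. So the disjunct for $X$ holds.

Conversely, let a run of $\but_J$ satisfy the disjunct for~$X$. As $X\neq\emptyset$, the run leaves the copy of $\aut$ and then follows an infinite sequence of shortcuts. By (R1), we can replace each occurrence of a shortcut $y$ by an $X$-path with the summary~$y$. For each $y$, we cycle through all of the finitely many such paths. The result is a run of $\aut$ on the same word that eventually stays in $X$ and takes every $t\in X$ infinitely often. It is therefore accepting. \qed
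\end{proof}

\begin{corollary}\label{cor:cover}
If $\cJ$ is a cover for $(n,\sigma)$, then
\begin{align*}
\FinRem(n,\sigma)&\leq\bigO(\sigma^3n^2|\cJ|),\\
\ComplBA(n,\sigma),\ \Det(n,\sigma)&\leq2^{\bigO(\sigma^6n^4|\cJ|)}.
\end{align*}
\end{corollary}

\begin{proof}
For the first bound, take the disjoint union of the automata $\but_J$, with disjoint sets of colours and the disjunction of their conditions. This is correct because each condition is false when none of its own colours occurs. For the other two, apply Proposition~\ref{prop:known} to each $\but_J$, obtaining automata with $2^{\bigO(\sigma^6n^4)}$ states. Then intersect the complement BAs by a product with a round-robin counter, or take the product of the deterministic TELAs with the disjunction of their conditions. \qed
\end{proof}

The family $\cF_J$ may have exponentially many members. They affect only the formula of $\but_J$, on which the bound of Proposition~\ref{prop:known} does not depend.

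\section{Construction of a Small Cover}\label{sec:cover}

We now construct covers with $2^{(\sigma-1+o(1))n^2}$ members. Intuitively, we first describe where the relations $X_u$ with $|u|\leq2$ are dense, using $o(n^2)$ bits. This almost determines $X_u$ in two kinds of places: where it is sparse, and where it can be obtained by composing dense parts. We then choose a way of cutting paths that needs few of the remaining entries.

\subsection{Sketches and Open Shortcuts}

A \emph{sketch} is any family $D=(D_u)_{1\leq|u|\leq2}$ of binary relations on~$Q$. For letters $a,b,c$, it determines the relations
\[
E_{ab}=D_aD_b,\qquad E_{abc}=D_aD_bD_c\cup D_aD_{bc}\cup D_{ab}D_c,
\]
\[
O_a=D_a,\qquad O_{ab}=D_{ab}\setminus E_{ab},\qquad O_{abc}=(Q\times Q)\setminus E_{abc}.
\]
A shortcut $(p,u,q)$ is \emph{open} if $(p,q)\in O_u$. We call $(p,a)\in Q\times\Sigma$ a \emph{row} and $(c,q)\in\Sigma\times Q$ a \emph{column}, and define their \emph{costs} by
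\begin{align*}
\row(p,a)&=\min\Big\{|pO_a|,\ \sum_b\min\big\{|pO_{ab}|,\ \textstyle\sum_c|pO_{abc}|\big\}\Big\},\\
\col(c,q)&=\min\Big\{|O_cq|,\ \sum_b\min\big\{|O_{bc}q|,\ \textstyle\sum_a|O_{abc}q|\big\}\Big\}.
\end{align*}
The cost of a row is the number of open shortcuts needed to cut off the first one, two, or three steps of every path that starts with this row. Columns do the same at the end of a path. The following inequality is the source of the factor $\sigma-1$.

\begin{lemma}\label{lem:cost}
For every sketch over $\sigma\geq2$ letters, the total cost of the rows or the total cost of the columns is at most $(\sigma-1)n^2$.
\end{lemma}

\begin{proof}
Reversing all words and inverting all relations exchanges rows with columns. We may thus assume that the largest cost $t$ of a row is at most the largest cost of a column, and we bound the total cost of the rows. If $t\leq n/2$, the total is at most $\sigma n^2/2\leq(\sigma-1)n^2$. So let $n/2<t\leq n$.

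Call a row $(p,a)$ \emph{light} if $|pD_a|\leq n-t$. Let $\ell_a$ be the number of light rows with the letter~$a$, and let $\ell=\sum_a\ell_a$. Give each light row the \emph{budget} $n-t$ and each other row the budget~$t$. The \emph{slack} of a row is its budget minus its cost; it is nonnegative. The budgets sum to
\begin{equation}\label{eq:budget}
\sigma nt-\ell(2t-n).
\end{equation}

Fix a column $(c,q)$ of cost at least~$t$, so that $|D_cq|\geq t$. For each letter~$b$, put
\[
Z_b=Q\setminus D_bD_cq,\qquad U_b=O_{bc}q,\qquad
\mu_b=\min\big\{|U_b|,\ \textstyle\sum_a|O_{abc}q|\big\}.
\]
Then $U_b\subseteq Z_b$. For $p\in Z_b$, the set $pD_b$ is disjoint from $D_cq$, so the row $(p,b)$ is light. Hence
\begin{equation}\label{eq:light}
\mu_b\leq|U_b|\leq|Z_b|\leq\ell_b
\qquad\text{and}\qquad
t\leq\sum_b\mu_b\leq\ell.
\end{equation}

\emph{Case $\sigma\geq3$.} As $\ell\geq t$, the sum~\eqref{eq:budget} is at most
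\[
\sigma nt-t(2t-n)=(\sigma-1)n^2-(n-t)\big((\sigma-1)n-2t\big)\leq(\sigma-1)n^2.
\]

\emph{Case $\sigma=2$.} Now~\eqref{eq:budget} equals $n^2+(n-\ell)(2t-n)$. We may assume $\ell<n$, and we have to find a total slack of at least $(n-\ell)(2t-n)$.

We first look at light rows. Choose $b$ with the largest $\mu_b$, and write $\mu=\mu_b\geq t/2$. There are at least $\mu$ rows $(p,a)$ with $p\in O_{abc}q$. For each of them, $pD_a$ is disjoint from both $D_bD_cq$ and $D_{bc}q$, so $pD_a\subseteq Z_b\setminus U_b$. By~\eqref{eq:light},
\[
|pD_a|\leq\ell_b-\mu_b\leq\sum_{b'}(\ell_{b'}-\mu_{b'})\leq\ell-t .
\]
These rows are light, and each has slack at least $n-\ell$. If $\mu\geq2t-n$, we are done.

So suppose that $\mu<2t-n$, which implies $3t>2n$. Both letters $b$ now satisfy $\ell_b\geq\mu_b\geq t-\mu>n-t$. Writing $\bar b$ for the other letter, we get
\[
t-\ell_b=t-\ell+\ell_{\bar b}>n-\ell .
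\]
Take a row $(p_0,a)$ of cost~$t$. Then $|p_0D_a|\geq t$, and the sets $W_b=p_0O_{ab}$ satisfy $\sum_b|W_b|\geq t$. For $p\in p_0D_a$, the set $pD_b$ is contained in $p_0E_{ab}$ and thus disjoint from~$W_b$, so $\row(p,b)\leq n-|W_b|$. For each $b$, at least $t-\ell_b$ of these rows are not light. Select $n-\ell$ of them. Each has slack at least $t-n+|W_b|$, so the rows selected for the two letters have total slack at least $(n-\ell)(3t-2n)$. Together with the light rows, the slack is at least
\[
(n-\ell)\big(t/2+3t-2n\big)=(n-\ell)\big((2t-n)+(3t-2n)/2\big)\geq(n-\ell)(2t-n),
\]
as required. \qed
\end{proof}

\begin{lemma}\label{lem:cut}
For every sketch $D$, there is a set $K_D$ of shortcuts, at most $(\sigma-1)n^2$ of them open, such that every infinite $(Q\times\Sigma\times Q)$-path has a suffix that is a concatenation of paths with summaries in~$K_D$.
\end{lemma}

\begin{proof}
Suppose first that the rows satisfy the bound of Lemma~\ref{lem:cost}. For each row $(p,a)$, choose a set of words according to where the minima in $\row(p,a)$ are attained: either take $a$ alone, or take, for each~$b$, either $ab$ or all the words~$abc$. Put $(p,u,q)$ into $K_D$ for each chosen word $u$ and each $q\in Q$. The number of open shortcuts in $K_D$ is the total cost of the rows. Every path of length three has a prefix with a summary in~$K_D$, so an infinite path can be cut from left to right.

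If the columns satisfy the bound, the symmetric choice ensures that every path of length three has a suffix with a summary in~$K_D$. Given an infinite path, we can then cut each of its prefixes from right to left until at most two transitions remain. Consider the finite sequences of positions $i_0<i_1<\dots<i_j$ such that $i_0\leq2$ and each piece between consecutive positions has a summary in~$K_D$. Under the prefix order, they form an infinite, finitely branching tree. K\"onig's lemma gives an infinite sequence of cuts. \qed
\end{proof}

\subsection{Approximation by Sketches}

The next lemma is a standard use of Szemer\'edi's regularity method~\cite{Sze}. Since we need it for several directed relations at once, we include the argument.

\begin{lemma}\label{lem:sketch}
For every $\sigma$ and $0<\varepsilon\leq1/6$, there is a constant $C$ such that, for every~$n$, some list of at most $C^n$ sketches has the following property. For every $X\subseteq Q\times\Sigma\times Q$, the list contains a sketch with
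\begin{align*}
|X_u\setminus D_u|&\leq3\varepsilon n^2&&\text{for }|u|\in\{1,2\},\text{ and}\\
|E_u\setminus X_u|&\leq2\varepsilon n^2&&\text{for }|u|\in\{2,3\}.
\end{align*}
\end{lemma}

\begin{proof}
For nonempty $V,W\subseteq Q$ and $|u|\in\{1,2\}$, let $d_u(V,W)$ be the density of $X_u$ in $V\times W$. The pair $(V,W)$ is \emph{$u$-regular} if $|d_u(V',W')-d_u(V,W)|\leq\varepsilon$ for all $V'\subseteq V$ and $W'\subseteq W$ with $|V'|\geq\varepsilon|V|$ and $|W'|\geq\varepsilon|W|$.

We first find a partition of $Q$ such that, for every~$u$, the ordered pairs of classes that are not $u$-regular cover at most $\varepsilon n^2$ pairs of states. The two classes in a pair may coincide. Start with one class, and consider the quantity
\[
\sum_u\sum_{V,W}\frac{|V||W|}{n^2}\,d_u(V,W)^2\ \in\ [0,\sigma+\sigma^2].
\]
By convexity, refining the partition decreases no pair's contribution. If the requirement fails for some~$u$, choose witnesses $V',W'$ for every pair that is not $u$-regular and refine by all of them. This turns $m$ classes into at most $m4^m$. By the Cauchy--Schwarz inequality, the contribution of each such pair grows by at least $\varepsilon^2|V'||W'|/n^2\geq\varepsilon^4|V||W|/n^2$, so the quantity grows by at least~$\varepsilon^5$. The process thus ends with at most $M$ classes, where $M$ depends only on $\sigma$ and~$\varepsilon$.

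Let $D_u$ be the union of the products $V\times W$ over the $u$-regular pairs of classes with $d_u(V,W)\geq2\varepsilon$. At most $M^n2^{(\sigma+\sigma^2)M^2}$ sketches arise in this way. Irregular pairs contribute at most $\varepsilon n^2$ elements to $X_u\setminus D_u$, and pairs of density below $2\varepsilon$ contribute at most $2\varepsilon n^2$. This proves the first bound.

For classes with $V\times W\subseteq D_u$, regularity implies two facts:
\begin{enumerate}
\item[(i)] all but at most $\varepsilon|V|$ states of $V$ have at least $\varepsilon|W|$ successors in $W$ under~$X_u$;
\item[(ii)] the $X_u$-successors of any subset of $V$ of size at least $\varepsilon|V|$ include all but at most $\varepsilon|W|$ states of~$W$.
\end{enumerate}
Each $E_u$ is a union of products $V\times W$ of classes that are joined by a chain of two or three such pairs, whose words concatenate to~$u$. Apply (i) to the first link of the chain and (ii) to the others, using $1-\varepsilon\geq\varepsilon$. It follows that $X_u$ misses at most $2\varepsilon|V||W|$ elements of $V\times W$. Summing over these products proves the second bound. \qed
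\end{proof}

\begin{theorem}\label{thm:cover}
For fixed $\sigma\geq2$ and $n\to\infty$, there are covers for $(n,\sigma)$ with at most $2^{(\sigma-1+o(1))n^2}$ members.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon\leq1/6$, and fix a set $K_D$ from Lemma~\ref{lem:cut} for each sketch~$D$. Given~$X$, choose $D$ by Lemma~\ref{lem:sketch} and let
\[
J=\{(p,u,q)\in K_D\mid(p,q)\in X_u\}.
\]
Then (R1) holds by definition and (R2) by Lemma~\ref{lem:cut}. So the sets $J$ form a cover.

To count them, observe that a pair outside $O_u$ lies outside $D_u$ (with $|u|\leq2$) or inside $E_u$ (with $|u|\geq2$). Whether it belongs to $X_u$ is therefore determined by $D$ and by the \emph{exception sets} $X_u\setminus D_u$ and $E_u\setminus X_u$. There are at most $4\sigma^3$ exception sets. Each has at most $3\varepsilon n^2$ elements, and hence at most $2^{\mathrm H(3\varepsilon)n^2}$ possible values, where $\mathrm H$ is the binary entropy function. Given these data, one bit for each open shortcut of $K_D$ determines~$J$. The cover thus has at most
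\[
C^n\cdot2^{4\sigma^3\mathrm H(3\varepsilon)n^2}\cdot2^{(\sigma-1)n^2}
\]
members. The claim follows since $\mathrm H(3\varepsilon)\to0$ as $\varepsilon\to0$. \qed
\end{proof}

\section{Complementation of TELAs}\label{sec:results}

We now combine the bounds, first for a growing and then for a fixed number of states.

\subsection{General TELAs}

\begin{theorem}\label{thm:main}
As $n\to\infty$, each of
\[
\lg\lg\Compl(n,\sigma),\quad\lg\lg\ComplBA(n,\sigma),\quad\lg\lg\Det(n,\sigma),\quad\lg\FinRem(n,\sigma)
\]
equals $(1+o(1))(\sigma-1)n^2$, uniformly in $\sigma\geq2$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lower}, all four quantities are at least $k-\lg(k+1)$ for $k=(\sigma-1)(n-26)^2$. By Corollary~\ref{cor:cover}, they are at most $\lg|\cJ|+\bigO(\lg(\sigma n))$ for any cover~$\cJ$. Let $\varepsilon>0$. For $\sigma\geq1+1/\varepsilon$, the trivial cover has $\lg|\cJ|=\sigma n^2\leq(1+\varepsilon)(\sigma-1)n^2$. For the finitely many other values of~$\sigma$, Theorem~\ref{thm:cover} gives the same inequality for all large~$n$. \qed
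\end{proof}

Over two letters, the bound of~\cite{HLS} with one colour per transition is $2^{2^{(2+o(1))n^2}}$. Theorem~\ref{thm:main} halves its top exponent, and shows that no construction can reduce the leading constant further.

\subsection{TELAs with Few States}

The automaton $\aut_T$ gives a doubly exponential lower bound in $\sigma$ with three states. We show that two states do not suffice for this.

A deterministic transition system (a deterministic TELA without colours and condition) \emph{decides} a language if membership of a word depends only on the infinity set of its run. The languages decided by one system are closed under union, and each of them is recognized by a TELA on that system. For an alphabet $\Lambda$ and $X\subseteq\{0,1\}\times\Lambda\times\{0,1\}$, let $L_X$ be the set of words having a suffix that labels an $X$-path with the infinity set~$X$.

We use a variant of the latest appearance record~\cite{GH} that works for all $X$ at once. Intuitively, each $X$ has its own set of letters that swap the two states. The number of swaps modulo two is a linear function of the letter counts, so it suffices to remember affinely independent occurrences of each letter.

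\begin{lemma}\label{lem:record}
For every alphabet $\Lambda$ of size $\lambda$, there is a deterministic transition system with $2^{\bigO(\lambda^7)}$ states that decides $L_X$ for every $X\subseteq\{0,1\}\times\Lambda\times\{0,1\}$.
\end{lemma}

\begin{proof}
\emph{The system.} For an input $w$, let $\pi_i\in\mathbb F_2^\Lambda$ count the letters of $w_0\ldots w_{i-1}$ modulo two. A position $j<i$ is \emph{critical at time $i$} if $\pi_j$ lies outside the affine hull of
\[
\{\pi_{j'}\mid j<j'<i,\ w_{j'}=w_j\},
\]
where the empty set has the empty hull. The vectors at the critical positions of one letter are affinely independent, so at most $\lambda(\lambda+1)$ positions are critical. By downward induction on~$j$, the hull is unchanged if $j'$ ranges only over critical positions. A position that ceases to be critical never becomes critical again. Hence the ordered list of pairs $(w_j,\pi_j)$ at critical positions can be updated from $w_i$ and~$\pi_i$.

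Let $\rec_0(i)=\pi_i$. Let $\rec_{d+1}(i)$ consist of $\pi_i$ and the ordered list of the pairs $(w_j,\rec_d(j))$ for the positions $j$ critical at time~$i$. Since $\rec_{d+1}(i)$ determines $\rec_d(i)$, the record $\rec_3(i)$ and the letter $w_i$ determine $\rec_3(i+1)$. The values of $\rec_3$ are the states of our system. Each has $\bigO(\lambda^7)$ bits.

\smallskip
\emph{Removing swaps.} Fix $X$. Call a letter $x$ \emph{rectangular} if $X_x=V\times W$ for some $V,W\subseteq\{0,1\}$, where we take $V=W=\emptyset$ if $X_x$ is empty. For every other letter, $X_x$ contains either the identity or the swap $\{(0,1),(1,0)\}$. Let $f\colon\mathbb F_2^\Lambda\to\mathbb F_2$ sum the coordinates of the non-rectangular letters that contain the swap. At time~$i$, rename each state $q$ to $q+f(\pi_i)$, and replace the letter $w_i$ by $\xi_i=(w_i,f(\pi_i))$. The moves possible at step~$i$, and the transitions of $X$ that they stand for, depend only on~$\xi_i$. After the renaming, rectangular letters are still rectangular, and all other letters allow staying in either state.

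The last position before $i$ that carries a given letter $(x,\beta)$ is critical at time~$i$. Indeed, the vectors at later occurrences of $x$ lie in the affine set given by $f=\beta+1$. In particular, the last rectangular position is critical.

Let $\gap(i)$ be the longest suffix of $\xi_0\ldots\xi_{i-1}$ without rectangular letters. A word $v\xi$ is a subsequence of $\gap(i)$ iff the last position $j<i$ carrying $\xi$ exists, it is later than all rectangular positions before~$i$, and $v$ is a subsequence of $\gap(j)$. By induction on~$d$,
\begin{equation}\label{eq:gap}
\rec_d(i)\text{ determines the subsequences of $\gap(i)$ of length at most $d$.}
\end{equation}
The infinity set of the system determines the \emph{recurrent} letters, i.e., those occurring infinitely often in $\xi_0\xi_1\ldots$ So it determines which of the following two cases holds.

\smallskip
\emph{No recurrent letter is rectangular.} If the recurrent letters offer both a move from $0$ to $1$ and a move from $1$ to~$0$, then one path can take all moves of all recurrent letters infinitely often, because it can wait in either state. In this case, $w\in L_X$ iff these moves stand for all of~$X$. Otherwise, every path is eventually constant, and both constant paths exist on a suffix. In both cases, the recurrent letters determine whether $w\in L_X$.

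\smallskip
\emph{Some recurrent letter is rectangular.} A suffix of $\xi_0\xi_1\ldots$ has the form $x_0v_0x_1v_1\ldots$, where $x_k$ is rectangular with the relation $V_k\times W_k$ and $v_k$ has no rectangular letter. A \emph{$k$-bridge} is a path over $v_k$ from $W_k$ to $V_{k+1}$. Up to a finite prefix, an infinite path is an independent choice of a $k$-bridge for every large~$k$. Call $t\in X$ \emph{available at~$k$} if some choice of a $(k-1)$-bridge and a $k$-bridge uses $t$ while reading $x_kv_k$. Then $w\in L_X$ iff
\begin{enumerate}
\item[(a)] a $k$-bridge exists for all but finitely many $k$, and
\item[(b)] every $t\in X$ is available at infinitely many $k$.
\end{enumerate}
Necessity is clear. For sufficiency, serve the transitions of $X$ in a round-robin order at indices that differ by at least two, and choose the other bridges arbitrarily.

Every letter of $v_k$ allows waiting, and there are only two states. So the existence of a path over $v_k$ with given endpoints depends only on the letters occurring in~$v_k$. If the path must also make a given move, it needs at most one change of state before that move and at most one after it. Its existence thus depends only on the subsequences of $v_k$ of length at most three.

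Let $j$ and $i$ be the positions of $x_k$ and $x_{k+1}$, where $k\geq1$. The transition of the system at time $i$ determines $x_{k+1}$, $x_k$, and $\rec_2(j)$, and hence also $x_{k-1}$. By~\eqref{eq:gap}, it determines the subsequences of $v_k=\gap(i)$ of length at most three and the letters of $v_{k-1}=\gap(j)$. It therefore determines whether a $k$-bridge exists and which transitions are available at~$k$. Consequently, (a) and (b) depend only on the infinity set of the system. \qed
\end{proof}

\begin{theorem}\label{thm:few}
Let $F$ be $\Compl$ or $\Det$, and let $\sigma\geq6$. Then $F(1,\sigma)\leq2$,
\[
2^{\lfloor(\sigma-1)/2\rfloor}\leq F(2,\sigma)\leq2^{\bigO(\sigma^7)},
\]
and, for every $n\geq3$,
\[
2^{2^{\sigma-\bigO(\lg\sigma)}}\leq F(n,\sigma)\leq2^{2^{\sigma n^2+\bigO(\lg(\sigma n))}}.
\]
\end{theorem}

\begin{proof}
As $\Compl\leq\Det$, it suffices to bound $\Compl$ from below and $\Det$ from above. A TELA with one state is made deterministic by adding a rejecting sink. For $n\geq3$, apply Lemmas~\ref{lem:fool} and~\ref{lem:three} with $k=\sigma-5$, and Corollary~\ref{cor:cover} with the trivial cover. The lower bound for $n=2$ is Lemma~\ref{lem:two-lower}.

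It remains to determinize a TELA $\aut$ with $Q=\{0,1\}$. The subset construction annotates each input letter with the set of states reachable just before it, producing a word over $\Lambda=\Sigma\times2^Q$. Let
\[
\delta'=\{(p,(a,S),q)\mid S\subseteq Q,\ p\in S,\ (p,a,q)\in\delta\},
\]
with the colours inherited from~$\delta$. Every $\delta'$-path over a suffix of the annotated word starts in a reachable state, and so extends to a run of~$\aut$. Hence a word is in $\lang(\aut)$ iff its annotation is in $L_X$ for some accepting set $X\subseteq\delta'$. Run the subset construction and feed its output to the system of Lemma~\ref{lem:record}. The combined system decides $\lang(\aut)$ and has $2^{\bigO(\sigma^7)}$ states. \qed
\end{proof}

\section{Related Work}

Safra and Vardi~\cite{SV89} proved that complementing Emerson-Lei automata is doubly exponential. Section~\ref{sec:lower} exploits the same source of hardness, a short condition with exponentially many ways of being satisfied, but stores the choice in transitions rather than states. The closest work is~\cite{HLS}, which supplies our model and the complementation of $\Inf$-TELAs. Its construction refines the one for GBAs in~\cite{KV05}. Alexaj et al.~\cite{AHLLM} obtain singly exponential complements, in terms of the states and the size of the condition, for the subclass of elevator automata. Filiot et al.~\cite{FJPS} study the complexity of decision problems for Emerson-Lei automata with symbolic alphabets, and Casares~\cite{Cas} surveys other differences between transition-based and state-based acceptance.

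For specific conditions, the cost of complementation is well understood. Tight or nearly tight bounds are known for B\"uchi~\cite{Yan,Sch09}, generalized B\"uchi~\cite{SV12}, Rabin~\cite{CZL}, and Streett and parity automata~\cite{CZ}. These bounds depend on the number of states and the index of the condition. Theorem~\ref{thm:main} leaves the condition arbitrary and bounds the alphabet instead.

John et al.~\cite{JJBK} give $\Fin$-removal and determinization procedures whose cost is measured in the size of the condition. Lemma~\ref{lem:decomp} follows their copy-based scheme, with shortcuts added so that copies can be shared. The counting in Theorem~\ref{thm:cover}, by a regular partition and a list of exceptions, follows Erd\H{o}s, Frankl, and R\"odl~\cite{EFR}.

\end{document}
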